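# A Strongly Convergent Algorithm with Nearly Optimal Deterministic Complexity for the Split Feasibility Problem with Countably Many Lipschitz Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split feasibility problem with countably many convex 1-Lipschitz constraints, accessed through values and subgradients, and a linear operator of norm at most one. For a consistent problem with a given bound $R$ on its scale, we construct a deterministic algorithm that converges strongly to the viscosity solution. After $n$ evaluations it violates the $i$th constraint by $O(R(n^{-1/2}+i\log^2 n/n))$, simultaneously for all $i$, with a constant depending only on the contraction coefficient. For $m$ constraints, accuracy $\varepsilon$ costs $O(m\log(2m)R/\varepsilon+R^2/\varepsilon^2)$ evaluations, instead of the classical $O(mR^2/\varepsilon^2)$. For minimizing an average of $m$ such functions, the logarithm can be removed. In infinite dimension, these evaluation bounds are optimal among deterministic methods, up to the displayed logarithms.

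## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is bounded and linear. The split feasibility problem of Censor and Elfving [1] asks for a point of a closed convex set $C$ whose image under $A$ belongs to a closed convex set $Q$. Censor et al. [2] allowed finitely many sets on each side. Byrne's CQ algorithm [3] uses the projections onto $C$ and $Q$. Yang [4] treated sets given by convex inequalities, for which only values and subgradients are needed. Censor and Segal [5] replaced the sets by fixed point sets of operators.

Zhang and He [6] passed to countably many constraints:

$$x^*\in\bigcap_{i=1}^\infty \operatorname{Fix}(U_i),\qquad Ax^*\in\bigcap_{i=1}^\infty \operatorname{Fix}(T_i).\tag{1.1}$$

For nonexpansive $U_i,T_i$, a contraction $f$, and suitable parameters, they showed that

$$x_{n+1}=\alpha_nf(x_n)+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)U_i\big(x_n+\gamma A^*(T_i-I)Ax_n\big)\tag{1.2}$$

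converges strongly to the solution $w=P_\Omega f(w)$, where $\Omega$ is the solution set. Other convergence theorems for countable families appear in [7, 8]. Each step of (1.2) involves one more constraint than the last, and no rate is given. This raises the question of how much work infinitely many constraints really require.

We answer this question, up to logarithms, for constraints given by convex inequalities:

$$\Omega=\{x\in H_1:\ c_i(x)\le0,\ q_i(Ax)\le0\ \text{ for all } i\ge1\}.\tag{1.3}$$

Here $c_i:H_1\to\mathbb R$ and $q_i:H_2\to\mathbb R$ are convex and Lipschitz. After rescaling, **we assume throughout that they are 1-Lipschitz and that $\|A\|\le1$.** The violation of the $i$th constraint is

$$\Delta_i(x)=\max\{c_i(x),\,q_i(Ax),\,0\}.$$

One *evaluation* returns, for one index $i$, the value and a subgradient of $c_i$ at one point and of $q_i$ at one point. Products with $A$ and $A^*$ are counted separately.

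Problem (1.3) is (1.1) with subgradient projections. It includes metric projections, for which $c_i(x)=\|x-U_ix\|$. Our results do not cover arbitrary nonexpansive operators.

Suppose first that there are $m$ constraints and a solution within distance $R$ of the starting point. A subgradient projection for a constraint violated by more than $\varepsilon$ lowers the squared distance to the solution by at least $\varepsilon^2$. Finding such a constraint may take $m$ evaluations. Hence cyclic subgradient projections [9] reach accuracy $\varepsilon$ in

$$O(mR^2/\varepsilon^2)\tag{1.4}$$

evaluations. As far as we know, (1.4) is the best deterministic dimension-free bound available for feasibility, for minimizing a maximum, and for minimizing an average.

Better bounds are known with stronger oracles or with randomization. Exact projections give $O(mR/\varepsilon)$, by Nesterov's minimax scheme [10, Section 2.3]. Exact proximal maps give the same bound for averages [11]. For the maximum, randomized methods use $\widetilde O(m(R/\varepsilon)^{2/3}+R^2/\varepsilon^2)$ evaluations, which is nearly optimal [12, 13]; see [14] for a recent comparison. The known deterministic lower bounds are of order $R^2/\varepsilon^2$ [15] and, for averages, $mR/\varepsilon$ [11].

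We show that the deterministic complexity is essentially the sum of these two lower bounds.

* For $m$ consistent constraints, $O(m\log(2m)R/\varepsilon+R^2/\varepsilon^2)$ evaluations suffice (Theorem 3.3). The same holds for minimizing a maximum over a ball of radius $R$ (Corollary 3.5).
* For a consistent countable family, one algorithm converges strongly to $w=P_\Omega f(w)$, and its output after $n$ evaluations satisfies
$$\Delta_i(\hat x_n)=O\Big(R\Big(\frac1{\sqrt n}+\frac{i\log^2n}{n}\Big)\Big)\quad\text{for all } i.\tag{1.5}$$
Here $R$ also bounds the displacement of a solution by $f$, and the constant depends only on the contraction coefficient (Theorem 3.4).
* For an average of $m$ functions with a minimizer within distance $R$, $O(mR/\varepsilon+R^2/\varepsilon^2)$ evaluations suffice (Theorem 3.6).

The algorithms are given $R$. Theorem 3.7 supplies the lower bounds in $\ell^2$. The leading term of (1.5) does not depend on $i$, and it is the optimal rate for a single constraint. In this sense, countably many constraints asymptotically cost no more than one.

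The algorithm visits one constraint at a time. It also stores certain alternating sums of its iterates and feeds them back so that they stay bounded. After $K$ visits, the averages of the points produced by different constraints then agree to order $1/K$, up to a logarithm. The same energy that controls these sums pays for all the subgradient steps.

Several ingredients are known. The inner loops are Haugazeau's method [16] and the conditional gradient method, whose gap analysis [17, 18] underlies Lemma 2.1. The feedback is related to Douglas–Rachford splitting on graphs [19, 20], and the binary decomposition is that of the Rademacher–Menshov inequality. Separate counting of different oracles follows Lan [21], and the viscosity term is Moudafi's [22]. The new points are the form of feedback in Lemma 2.4, its schedule, and its combination with Lemma 2.2, which lets all constraints share one budget $R^2/\varepsilon^2$.

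## 2. Preliminaries

In this section $H$ is a real Hilbert space and $\varphi:H\to\mathbb R$ is convex and 1-Lipschitz. An evaluation of $\varphi$ returns its value and a subgradient at one point.

**Lemma 2.1.** *Let $\gamma_0,\dots,\gamma_{N-1}\ge\delta>0$ and $M\ge0$. If $\sum_{i=j}^{N-1}\gamma_i^2\le M\gamma_j$ for every $j<N$, then $N\le3M/\delta$.*

*Proof.* Assume $N\ge1$. Put $h_j=\sum_{i=j}^{N-1}\gamma_i^2$ and $J=\lfloor N/2\rfloor$. The hypothesis gives $M^{-2}\le\gamma_j^2/h_j^2$. The right side is at most $1/h_{j+1}-1/h_j$ for $j<J$, and at most $1/h_J$ for $j=J$. Summing,

$$\frac{J+1}{M^2}\le\frac2{h_J}\le\frac2{(N-J)\delta^2}.$$

Since $(J+1)(N-J)\ge N^2/4$, we get $N^2\le8M^2/\delta^2$. □

**Lemma 2.2.** *Suppose $Z=\{\varphi\le0\}$ is nonempty. Let $u_0=a\in H$ and $\delta>0$. While $\varphi(u_j)>2\delta$, take $g_j\in\partial\varphi(u_j)$ and let $u_{j+1}$ be the projection of $a$ onto*

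$$\{z:\ \langle a-u_j,z-u_j\rangle\le0,\quad \varphi(u_j)+\langle g_j,z-u_j\rangle\le\delta\}.\tag{2.1}$$

*The process stops at some $u=u_N$, after $N+1$ evaluations, and*

$$\varphi(u)\le2\delta,\qquad \langle a-u,u-p\rangle\ge N\delta^2/6\quad\text{for all }p\in Z.\tag{2.2}$$

*Proof.* We claim that there are $\Lambda_j\ge0$ with

$$\langle a-u_j,z-u_j\rangle\le\Lambda_j(\varphi(z)-\delta)\quad\text{for all }z\in H.\tag{2.3}$$

Take $\Lambda_0=0$. If (2.3) holds for $j$, the set (2.1) contains $Z$, so $u_{j+1}$ exists. The optimality conditions for this projection give $\sigma,\tau\ge0$ such that

$$\langle a-u_{j+1},z-u_{j+1}\rangle=\sigma\langle a-u_j,z-u_j\rangle+\tau\big(\varphi(u_j)+\langle g_j,z-u_j\rangle-\delta\big)$$

for all $z$. Indeed, both sides are affine, have the same gradient, and vanish at $u_{j+1}$. Thus (2.3) holds with $\Lambda_{j+1}=\sigma\Lambda_j+\tau$.

Put $\gamma_j=\varphi(u_j)-\delta$, which exceeds $\delta$ until the process stops. By (2.1) and $\|g_j\|\le1$,

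$$\|a-u_{j+1}\|^2-\|a-u_j\|^2\ge\|u_{j+1}-u_j\|^2\ge\gamma_j^2.$$

As $\|a-u_j\|\le\operatorname{dist}(a,Z)$, the process stops. For $j<N$, (2.3) gives

$$\sum_{i=j}^{N-1}\gamma_i^2\le\|a-u_N\|^2-\|a-u_j\|^2\le2\langle a-u_N,u_j-u_N\rangle\le2\Lambda_N\gamma_j.$$

Lemma 2.1 yields $\Lambda_N\ge N\delta/6$. Taking $z=p$ in (2.3) proves (2.2). □

The next lemma is known [17, 18] and is needed only for Theorem 3.6. We include the short proof.

**Lemma 2.3.** *Given $a\in H$ and $\tau,\delta>0$, at most $2+24\tau/\delta$ evaluations produce an affine function $\ell\le\varphi$ such that $u=a-\tau\nabla\ell$ satisfies $\varphi(u)\le\ell(u)+\delta$.*

*Proof.* For affine $\ell$, set

$$W(\ell)=\min_z\Big\{\ell(z)+\frac{\|z-a\|^2}{2\tau}\Big\}=\ell(a)-\frac\tau2\|\nabla\ell\|^2.$$

Let $\ell_0$ be the linearization of $\varphi$ at $a$. Put $u_j=a-\tau\nabla\ell_j$ and $\gamma_j=\varphi(u_j)-\ell_j(u_j)$. While $\gamma_j>\delta$, let $\ell_j'$ be the linearization at $u_j$, and set

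$$\ell_{j+1}=(1-t_j)\ell_j+t_j\ell_j',\qquad t_j=\gamma_j/(4\tau).$$

We have

$$W(\ell_j)+\gamma_j=\varphi(u_j)+\|u_j-a\|^2/(2\tau).\tag{2.4}$$

Suppose inductively that $\ell_j\le\varphi$, $\|\nabla\ell_j\|\le1$, and $W(\ell_j)\ge\varphi(a)-\tau/2$. Then (2.4) gives $\gamma_j\le2\tau$, so $t_j\le1$. Expanding $W$, we find

$$W(\ell_{j+1})\ge W(\ell_j)+t_j\gamma_j-2\tau t_j^2=W(\ell_j)+\gamma_j^2/(8\tau),$$

and the induction continues.

If $N$ updates have been made, $W(\ell_N)$ is at most the right side of (2.4) for each $j<N$. Hence $\sum_{i=j}^{N-1}\gamma_i^2\le8\tau\gamma_j$, and Lemma 2.1 gives $N\le24\tau/\delta$. □

We now describe the feedback. A *register* $e$ has a fixed weight $\theta_e>0$, a content $r_e\in H$, and a state $\chi_e\in\{0,1\}$. It is *open* if $\chi_e=1$ and *closed* otherwise. There are finitely many registers and a running point $v\in H$. Put

$$\omega=1-\sum_e\theta_e\chi_e.$$

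Our schedules will always keep $\omega\ge1/2$.

A *step* touches a set $S$ of registers. It first forms

$$d=\omega+\sum_{e\in S}\theta_e\chi_e,\qquad a=\frac1d\Big(\omega v+\sum_{e\in S}\theta_er_e\Big),\tag{2.5}$$

so that $d\ge1/2$. It then computes a point $u$ from $a$ and updates

$$v\leftarrow u,\qquad r_e\leftarrow u-r_e,\quad\chi_e\leftarrow1-\chi_e\quad(e\in S).\tag{2.6}$$

Thus opening a register at a point $u'$ and next closing it at $u''$ adds $u''-u'$ to its content.

**Lemma 2.4.** *Fix $p\in H$. Whatever the choice of $u$, the step (2.5)–(2.6) changes*

$$E=\omega\|v-p\|^2+\sum_e\theta_e\|r_e-\chi_ep\|^2\tag{2.7}$$

*by exactly $-2d\langle a-u,u-p\rangle-\omega\|u-v\|^2$, where $\omega$ and $v$ have their values before the step.*

*Proof.* Replacing $v,u,r_e$ by $v-p,\ u-p,\ r_e-\chi_ep$ replaces $a$ by $a-p$ and commutes with (2.6). So we may take $p=0$. The new value $\omega^+$ of $\omega$ satisfies $\omega^++\sum_{e\in S}\theta_e=2d-\omega$. The change in $E$ is therefore

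$$\omega^+\|u\|^2-\omega\|v\|^2+\sum_{e\in S}\theta_e\big(\|u\|^2-2\langle r_e,u\rangle\big)
=(2d-\omega)\|u\|^2-\omega\|v\|^2-2\langle da-\omega v,u\rangle.$$

This equals $-2d\langle a-u,u\rangle-\omega\|u-v\|^2$. □

## 3. Main Results

From now on, $H=H_1\times H_2$ and

$$B(x,y)=Ax-y,\qquad\varphi_i(x,y)=\max\{c_i(x),q_i(y)\}.$$

Then $\|B\|^2\le2$, and $\varphi_i$ is convex and 1-Lipschitz. Evaluating $\varphi_i$ costs one evaluation and no product with $A$.

For an integer $j\ge1$, let $2^{\nu(j)}$ be the largest power of two dividing $j$, and put $j^-=j-2^{\nu(j)}$.

**Algorithm 3.1.** The data are:

* points $x_0,b\in H_1$ and numbers $\kappa\ge0$, $\delta>0$;
* disjoint finite index sets $G_0,\dots,G_L$, possibly empty, of sizes $m_0,\dots,m_L$;
* a positive multiple $K$ of $2^L$.

*Rounds.* For $k=1,\dots,2K-1$, put $l=\nu(k)$ and skip $k$ if $l>L$. Otherwise perform round $k$, of *level* $l$, which consists of the steps $(k,0),(k,1),\dots,(k,m_l)$. There are $K_l=K/2^l$ rounds of level $l$.

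*Registers.* There are two kinds.

(a) For $0\le l\le L$ and $1\le j\le m_l$, register $(l,j)$ has weight $1/(4\lambda_l)$, where $\lambda_l=\log_2(2m_l)$. In every round $k$ of level $l$, it is touched at steps $(k,j^-)$ and $(k,j)$.

(b) For $1\le l\le L$, registers $(l,-)$ and $(l,+)$ have weight $1/(8l^2)$. For every round $k$ of level $l$, the first is touched at $(k-2^{l-1},0)$ and $(k,0)$. The second is touched at $(k,0)$ and $(k+2^{l-1},0)$.

*Steps.* Start with $v=(x_0,Ax_0)$, with $\xi=0\in H_2$, and with all registers closed and zero. At step $(k,j)$ of level $l$, form $d,a$ by (2.5), compute $u=u_{k,j}$ as follows, and apply (2.6).

1. If $j\ge1$, obtain $u$ from Lemma 2.2, applied to $a$, $\delta$, and $\varphi_i$, where $i$ is the $j$th member of $G_l$.
2. If $j=0$ and $l\ge1$, take $u=a$.
3. If $j=0$ and $l=0$, let $u=(x,y)$ solve
$$d(a-u)=\tfrac14B^*\xi+\tfrac\kappa K(x-b,0).\tag{3.1}$$
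After (2.6), make the further updates $\xi\leftarrow\xi+Bu$ and $v\leftarrow u-\frac12B^*Bu$.

*Output.* Let $\bar u_{l,j}$ be the mean of $u_{k,j}$ over the rounds of level $l$. Return the first component $\bar x$ of $\bar u_{0,0}$.

Solving (3.1) requires only division by scalars. No inverse operator is used.

**Proposition 3.2.** *Let $x^*$ satisfy all the constraints with indices in $G_0\cup\dots\cup G_L$, and let*

$$D\ge\Big(2\|x_0-x^*\|^2+\frac\kappa2\|b-x^*\|^2\Big)^{1/2}.$$

*Then the following statements hold.*

(i) *Algorithm 3.1 uses at most $\sum_lm_lK_l+6D^2/\delta^2$ evaluations, and at most $K+1$ products with each of $A$ and $A^*$.*

(ii) *For $i\in G_l$,*
$$\Delta_i(\bar x)\le2\delta+(2\lambda_l+4l+2)\frac{2^lD}K.$$

(iii) $\kappa\langle\bar x-b,\bar x-x^*\rangle\le\|x_0-x^*\|^2$.

*Proof.* We divide the proof into four steps.

*Step 1. The schedule keeps $\omega\ge1/2$.*

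After step $(k,t)$ of level $l$, the open registers of kind (a) are those $(l,j)$ with $j^-\le t<j$. For a fixed value of $\nu(j)$, the intervals $[j^-,j)$ are disjoint. At most $\lambda_l$ values of $\nu(j)$ occur, so these registers have total weight at most $1/4$.

Rounds of level $l$ are spaced $2^{l+1}$ apart. Hence the two touches prescribed for each such round in (b) open and then close the register, and at most one of $(l,\pm)$ is open at any time. The open registers of kind (b) thus have weight at most $\sum_l1/(8l^2)<1/4$.

All registers are closed at the end.

*Step 2. We establish an energy inequality.*

Put $p=(x^*,Ax^*)$ and $\mathcal E=E+\frac14\|\xi\|^2$, with $E$ as in (2.7). Initially $\mathcal E\le2\|x_0-x^*\|^2$.

By Lemmas 2.2 and 2.4 and $d\ge1/2$, a step of type 1 with $N$ inner iterations lowers $\mathcal E$ by at least $N\delta^2/6$. A step of type 2 does not increase $\mathcal E$.

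Consider a step of type 3. Since $Bp=0$, Lemma 2.4 and (3.1) show that (2.6) changes $\mathcal E$ by at most

$$-\tfrac12\langle\xi,Bu\rangle-\tfrac{2\kappa}K\langle x-b,x-x^*\rangle.$$

The update of $\xi$ adds $\frac12\langle\xi,Bu\rangle+\frac14\|Bu\|^2$. The final update of $v$ adds

$$\omega^+\big(-\|Bu\|^2+\tfrac14\|B^*Bu\|^2\big)\le-\tfrac14\|Bu\|^2.$$

The whole step therefore changes $\mathcal E$ by at most

$$-\tfrac{2\kappa}K\langle x-b,x-x^*\rangle.\tag{3.2}$$

This calculation uses no property of $x^*$.

There are $K$ steps of type 3, and $x\mapsto\langle x-b,x-x^*\rangle$ is convex. Summing over all steps, we obtain

$$\mathcal E_{\rm end}+\frac{\delta^2}6N_{\rm tot}+2\kappa\langle\bar x-b,\bar x-x^*\rangle\le2\|x_0-x^*\|^2,\tag{3.3}$$

where $N_{\rm tot}$ is the total number of inner iterations.

*Step 3. We prove (i) and (iii).*

Statement (iii) follows from (3.3). Since $\langle\bar x-b,\bar x-x^*\rangle\ge-\frac14\|b-x^*\|^2$, the final values also satisfy

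$$\sum_e\theta_e\|r_e\|^2+\frac14\|\xi\|^2+\frac{\delta^2}6N_{\rm tot}\le D^2.\tag{3.4}$$

The number of evaluations is $\sum_lm_lK_l+N_{\rm tot}$. If $B^*\xi$ is stored and updated, each step of type 3 needs one product with $A$ and one with $A^*$. This proves (i).

*Step 4. We prove (ii).*

Let $i$ be the $j$th member of $G_l$. By (2.2) and convexity, $\varphi_i(\bar u_{l,j})\le2\delta$.

The final contents of the registers of kind (a) are

$$r_{l,j}=K_l(\bar u_{l,j}-\bar u_{l,j^-}).\tag{3.5}$$

The chain $j,\ j^-,\ (j^-)^-,\dots$ reaches $0$ in at most $\lambda_l$ moves. By (3.4) and the Cauchy–Schwarz inequality,

$$\|\bar u_{l,j}-\bar u_{l,0}\|\le2\lambda_lD/K_l.\tag{3.6}$$

Now let $1\le h\le l$. As $k$ runs through the rounds of level $h$, the numbers $k\pm2^{h-1}$ run exactly once through those of level $h-1$. Therefore

$$r_{h,-}-r_{h,+}=2K_h(\bar u_{h,0}-\bar u_{h-1,0}).$$

By (3.4), the left side has norm at most $4hD$. Hence

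$$\|\bar u_{l,0}-\bar u_{0,0}\|\le\sum_{h=1}^l\frac{2h\,2^hD}K\le\frac{4l\,2^lD}K.\tag{3.7}$$

Finally, $\xi=KB\bar u_{0,0}$, so $\|B\bar u_{0,0}\|\le2D/K$. Since

$$\Delta_i(\bar x)\le2\delta+\|\bar u_{l,j}-\bar u_{0,0}\|+\|B\bar u_{0,0}\|,$$

statement (ii) follows from (3.6) and (3.7). □

We first apply the proposition to finitely many constraints, each with its own tolerance.

**Theorem 3.3.** *Suppose the first $m$ constraints have a common solution within a given distance $R$ of $x_0$. Let $\varepsilon_1,\dots,\varepsilon_m\in(0,R]$, and put*

$$\varepsilon=\min_i\varepsilon_i,\qquad\lambda=\log_2\big(2m\max_i\varepsilon_i/\varepsilon\big).$$

*A deterministic algorithm finds $\bar x$ with $\Delta_i(\bar x)\le\varepsilon_i$ for all $i\le m$, using at most*

$$26\lambda\sum_{i=1}^m\frac R{\varepsilon_i}+192\frac{R^2}{\varepsilon^2}\tag{3.8}$$

*evaluations and at most $14\lambda R/\varepsilon$ products with each of $A$ and $A^*$. For equal tolerances, (3.8) is $26m\log_2(2m)R/\varepsilon+192R^2/\varepsilon^2$.*

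*Proof.* Put $i$ in $G_l$ when $2^l\le\varepsilon_i/\varepsilon<2^{l+1}$, and let $L$ be the largest level used. Take $b=x_0$, $\kappa=0$, and $\delta=\varepsilon/4$. Let $K$ be the least multiple of $2^L$ with $K\ge12\lambda R/\varepsilon$. Since $2^L\le R/\varepsilon$, we have $K\le13\lambda R/\varepsilon$.

Apply Proposition 3.2 with $D=\sqrt2R$. As $2\lambda_l+4l+2\le4\lambda$, each $i\in G_l$ satisfies

$$\Delta_i(\bar x)\le\varepsilon/2+2^l\varepsilon/2\le\varepsilon_i.$$

This constraint is visited $K/2^l\le26\lambda R/\varepsilon_i$ times, and $6D^2/\delta^2=192R^2/\varepsilon^2$. □

We now turn to the countable family.

**Theorem 3.4.** *Let $\Omega\neq\emptyset$, let $f:H_1\to H_1$ be a contraction with coefficient $\rho\in[0,1)$, and put $\mu=1-\rho$. Let $x_1\in H_1$ and $R>0$ be such that some $x^*\in\Omega$ satisfies*

$$\|x_1-x^*\|\le R,\qquad\|f(x^*)-x^*\|\le\mu R/2.\tag{3.9}$$

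*Put $D=R\sqrt{3/\mu}$. At stage $s=1,2,\dots$, let $x_{s+1}$ be the output of Algorithm 3.1 with*

$$x_0=x_s,\quad b=f(x_s),\quad\kappa=2/\mu,\quad\delta=2^{-s}D,\quad L=s,\quad K=s2^s,$$

$$G_l=\{i:\ (2^l-1)M<i\le(2^{l+1}-1)M\},\qquad M=\lceil2^s/s^2\rceil.$$

*Let $\hat x_n$ be the latest $x_s$ obtained with at most $n$ evaluations in total. Then $\hat x_n$ converges strongly to the unique $w$ with $w=P_\Omega f(w)$. Moreover, for an absolute constant $C$,*

$$\Delta_i(\hat x_n)\le\frac{CR}{\sqrt{1-\rho}}\Big(\frac1{\sqrt n}+\frac{i\log^2n}n\Big)\qquad(i\ge1,\ n\ge2).\tag{3.10}$$

*Up to the $n$th evaluation, $O(\sqrt n\log n)$ products with $A$ and $A^*$ are used.*

*Proof.* Again there are four steps.

*Step 1. We show that $\|x_s-x^*\|\le R$ for all $s$.*

Suppose this holds for $s$. Then $\|f(x_s)-x^*\|\le(1-\mu/2)R$. By Proposition 3.2(iii), the number $t=\|x_{s+1}-x^*\|$ satisfies

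$$t^2\le(1-\mu/2)Rt+\mu R^2/2.$$

Equivalently, $(t-R)(t+\mu R/2)\le0$, so $t\le R$.

Consequently, Proposition 3.2 applies at every stage with the stated $D$. Also, $\Delta_i(x_s)\le R$ for all $i$ and $s$.

*Step 2. We estimate the violations.*

At stage $s$ we have $m_l=2^lM$ and $M\le2^s$, so $2\lambda_l+4l+2\le12s$. For $i\in G_l$ we also have $2^l\le1+i/M\le1+is^22^{-s}$. Proposition 3.2(ii) gives

$$\Delta_i(x_{s+1})\le D\big(14\cdot2^{-s}+12\,i\,s^24^{-s}\big).\tag{3.11}$$

If $i$ lies in no group, then $i>2^sM\ge4^s/s^2$, and (3.11) follows from $\Delta_i(x_{s+1})\le R$. Thus (3.11) holds for every $i$.

*Step 3. We count the work.*

Since $2^s/s^2\le M\le3\cdot2^s/s^2$,

$$4^s\le\sum_lm_lK_l=s(s+1)M2^s\le6\cdot4^s.$$

Stage $s$ therefore uses between $4^s$ and $12\cdot4^s$ evaluations. The first $s$ stages use at most $16\cdot4^s$.

For $n\ge64$, stage $s_0=\lfloor\log_4(n/16)\rfloor$ is completed within $n$ evaluations, and $4^{s_0}>n/64$. The right side of (3.11) is nonincreasing in $s\ge1$, so (3.10) follows. For $n<64$, it follows from Step 1.

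If the $n$th evaluation occurs at stage $s$, then $4^{s-1}\le n$. The number of products used so far is $O(s2^s)=O(\sqrt n\log n)$.

*Step 4. We prove strong convergence.*

The set $\Omega$ is closed and convex, and $P_\Omega f$ is a contraction. Hence $w$ exists and is unique.

Each $\Delta_i$ is convex and continuous, and so weakly lower semicontinuous. By (3.11), every weak cluster point of the bounded sequence $\{x_s\}$ belongs to $\Omega$. The characterization of $P_\Omega$ then gives

$$\limsup_{s\to\infty}\langle f(w)-w,x_s-w\rangle\le0.$$

Proposition 3.2(iii), now with $w$ in place of $x^*$, yields

$$\|x_{s+1}-w\|^2\le\rho\|x_s-w\|\,\|x_{s+1}-w\|+\langle f(w)-w,x_{s+1}-w\rangle+\frac\mu2\|x_s-w\|^2.$$

Thus $t=\limsup_s\|x_s-w\|$ satisfies $t^2\le(1-\mu/2)t^2$, so $t=0$. Every stage is finite, and hence $\hat x_n\to w$. □

The next two results do not require the constraints to be consistent.

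**Corollary 3.5.** *Let $\Phi(x)=\max_{i\le m}\max\{c_i(x),q_i(Ax)\}$ and $0<\varepsilon\le R$. A deterministic algorithm minimizes $\Phi$ over the ball $\|x-x_0\|\le R$ to within $\varepsilon$, using*

$$O\big(m\log(2m)R/\varepsilon+R^2/\varepsilon^2\big)$$

*evaluations.*

*Proof.* Let $\Phi^*$ be the minimum. Maintain a number $\alpha\le\Phi^*$ and a point of the ball with value at most $\alpha+h$. Initially, $\alpha=\Phi(x_0)-R$ and $h=R$.

While $h>\varepsilon$, run the algorithm of Theorem 3.3 with tolerance $h/8$ on the system

$$c_i(x)\le\alpha+h/2,\qquad q_i(Ax)\le\alpha+h/2\quad(i\le m),\qquad\|x-x_0\|\le R.$$

Abort if the bound (3.8) is exceeded or a set (2.1) is empty. Otherwise project the output onto the ball and evaluate $\Phi$ there.

If this value is at most $\alpha+3h/4$, keep the new point and replace $h$ by $3h/4$. In every other case, Theorem 3.3 shows that $\Phi^*>\alpha+h/2$, and we replace $(\alpha,h)$ by $(\alpha+h/2,h/2)$. Since $h$ decreases geometrically, the costs sum to the stated bound. □

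**Theorem 3.6.** *Suppose that*

$$F(x)=\frac1{2m}\sum_{j=1}^m\big(c_j(x)+q_j(Ax)\big)$$

*has a minimizer $x^*$ within a given distance $R$ of $x_0$, and let $0<\varepsilon\le R$. A deterministic algorithm finds $\bar x$ with $F(\bar x)\le F(x^*)+\varepsilon$, using $O(mR/\varepsilon+R^2/\varepsilon^2)$ evaluations and $O(R/\varepsilon)$ products with $A$ and $A^*$.*

*Proof.* Put $\psi_j(x,y)=(c_j(x)+q_j(y))/2$. Use Algorithm 3.1 with $L=0$, $G_0=\{1,\dots,m\}$, $\kappa=0$, and $K=\lceil52R/\varepsilon\rceil$, with two changes:

* Register $(0,j)$ has weight $\theta_j=\frac18(2^{\nu(j)}/m)^{1/2}$.
* Steps of type 1 apply Lemma 2.3 to $\psi_j$, with $\tau=R/(md)$ and $\delta=\varepsilon/2$.

Since $\sum_{2^h\le m}2^{h/2}\le3.5\sqrt m$, we still have $\omega\ge1/2$. The number of evaluations is at most $K(2m+96R/\varepsilon)$, and there are $O(K)$ products.

Let $p=(x^*,Ax^*)$. At a step of type 1,

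$$d\langle a-u,u-p\rangle=\frac Rm\big(\ell(u)-\ell(p)\big)\ge\frac Rm\big(\psi_j(u)-\psi_j(p)-\varepsilon/2\big).$$

By (3.2), steps of type 3 do not increase $\mathcal E$. Lemma 2.4 and convexity therefore give

$$\mathcal E_{\rm end}+2RK\Big(\frac1m\sum_j\psi_j(\bar u_{0,j})-F(x^*)-\frac\varepsilon2\Big)\le2R^2.\tag{3.12}$$

The index $j$ occurs in the chain $i,i^-,\dots$ only if $j\le i<j+2^{\nu(j)}$. At most $m/2^h$ indices $j\le m$ have $\nu(j)=h$, so $\sum_j4^{\nu(j)}/\theta_j\le28m^2$. By (3.5) and the Cauchy–Schwarz inequality,

$$\frac1m\sum_j\|\bar u_{0,j}-\bar u_{0,0}\|\le\frac1{mK}\sum_j2^{\nu(j)}\|r_{0,j}\|\le\frac{\sqrt{28\,\mathcal E_{\rm end}}}K.$$

Also, $\frac12\|B\bar u_{0,0}\|\le\sqrt{\mathcal E_{\rm end}}/K$. Combining these bounds with (3.12), we get

$$F(\bar x)-F(x^*)\le\frac\varepsilon2+\frac1K\Big(R-\frac{\mathcal E_{\rm end}}{2R}+7\sqrt{\mathcal E_{\rm end}}\Big)\le\frac\varepsilon2+\frac{26R}K\le\varepsilon.\qquad\square$$

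The lower bounds below adapt the constructions of Nemirovsky and Yudin [15] and of Woodworth and Srebro [11].

**Theorem 3.7.** *Let $H_1=\ell^2$, $A=0$, and $q_i=0$ for all $i$. Fix $R>0$, integers $m,n\ge1$, and a deterministic method that outputs $\hat x$ after at most $n$ evaluations. There are nonnegative convex 1-Lipschitz functions $c_i$, with a choice of subgradients, that have a common zero of norm $R$ and satisfy*

$$\frac1m\sum_{i=1}^mc_i(\hat x)\ge R\max\Big\{\frac1{\sqrt{n+1}},\ \frac m{12n+6m}\Big\}.\tag{3.13}$$

*Proof.* We may assume that exactly $n$ evaluations are made. We construct one example for each term of (3.13).

*Step 1. The first term.*

Let $z_1,\dots,z_n$ be the query points and $z_{n+1}=\hat x$. Once $z_t$ is known, choose a unit vector $e_t$ orthogonal to $z_1,\dots,z_t$ and $e_1,\dots,e_{t-1}$. Put $\beta=R/\sqrt{n+1}$, and let every $c_i$ equal

$$c(x)=\max\Big\{0,\ \beta+\max_{t\le n+1}\langle e_t,x\rangle\Big\}.$$

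Where $c>0$, return as subgradient the maximizing $e_t$ with the least index. Elsewhere return $0$.

Since $\langle e_j,z_t\rangle=0$ for $j\ge t$, the answer at $z_t$ depends only on $e_1,\dots,e_t$. The construction is therefore consistent. We have $c(\hat x)\ge\beta$, while $-\beta\sum_te_t$ is a zero of norm $R$.

For $m=1$, the first term of (3.13) is the larger one, so this completes that case.

*Step 2. The second term, for $m\ge2$.*

Divide the evaluations into $N=\lfloor n/\lceil m/2\rceil\rfloor+1$ consecutive blocks of length $\lceil m/2\rceil$, the last being shorter and possibly empty. Let $Q_r$ be the set of indices queried in block $r$.

After block $r$, choose a unit vector $e_r$ orthogonal to all earlier query points and to $e_1,\dots,e_{r-1}$. Choose $e_N$ orthogonal to $\hat x$ as well. With $\beta=R/\sqrt N$, put

$$t_1(x)=\beta-\langle e_1,x\rangle,\qquad t_r(x)=\langle e_{r-1}-e_r,x\rangle\quad(2\le r\le N),$$

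$$c_i(x)=\frac12\Big(\sum_{r:\ i\notin Q_r}t_r(x)^2\Big)^{1/2}\quad(i\le m),\qquad c_i=0\quad(i>m).$$

These functions are convex and 1-Lipschitz, and they vanish at $\beta\sum_re_r$. Return the gradient where $c_i>0$, and $0$ elsewhere.

Suppose $c_i$ is queried in block $r$. Then $t_r$ does not occur in $c_i$, and every $t_{r'}$ with $r'>r$ vanishes at the query point. The answer depends only on earlier blocks, so the construction is consistent.

The vector $t=(t_r(\hat x))_{r\le N}$ has coordinate sum $\beta$, so $\|t\|\ge R/N$. Each $t_r$ occurs in at least $\lfloor m/2\rfloor\ge m/3$ of the functions. Therefore

$$\frac1m\sum_{i\le m}c_i(\hat x)\ge\frac1{2m\|t\|}\sum_{i\le m}\ \sum_{r:\ i\notin Q_r}t_r(\hat x)^2\ge\frac{\|t\|}6\ge\frac R{6N}.$$

Since $N\le(2n+m)/m$, this proves (3.13). □

**Remark 3.8.** For $\varepsilon\le R/24$, Theorem 3.7 shows that deterministic methods in $\ell^2$ need order $mR/\varepsilon+R^2/\varepsilon^2$ evaluations for the problems of Theorem 3.3 (with equal tolerances), Corollary 3.5, and Theorem 3.6. Thus Theorem 3.6 has the optimal order. The other two bounds have the optimal order when $m\log(2m)\le R/\varepsilon$, and are always within a factor $O(\log(2m))$ of it.

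Now take $x_1=0$ and $f=0$, and apply Theorem 3.7 with radius $R/2$, so that (3.9) holds. For $m\le n$, the resulting lower bound on $\max_{i\le m}\Delta_i(\hat x_n)$ matches (3.10), apart from a constant and the factor $\log^2n$ in the second term. We do not know whether these logarithmic factors are necessary.
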